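# The Minimax Value of Collaboration in Personalized Federated Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated conformal prediction lets an agent use the data of other agents while keeping its own finite-sample coverage guarantee. We determine how much collaboration can achieve when nothing is assumed about how the agents are related. There are $K$ agents with $n$ observations each, drawn from arbitrary $\beta$-Hölder densities on $[0,1]^D$ that are bounded away from zero. The benchmark is the best valid predictor that knows the population of densities. The minimax excess set size is

$$\{n(1+K/A_n)\}^{-\beta/(2\beta+D)},\qquad \log A_n\asymp n^{D/(2\beta+D)},$$

up to a constant factor and the constant in $\log A_n$. An arbitrary population is thus as hard as $A_n$ unrelated groups of identical agents. For fixed $n$, heterogeneity does not change the rate in $K$, even by a logarithm. The procedure attaining this rate is valid for every agent. On every dataset, its total size exceeds that of a chosen local method by at most a prescribed tolerance. The upper bound in $K$ also holds when each agent demands test-conditional coverage at every covariate value.

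## 1 Introduction

A hospital or a device often has too few labelled observations to build informative prediction sets. Other agents hold more data, but from different distributions. Min, Zhang, Peng and Zou [14] proposed personalized federated conformal prediction (PFCP) for this situation. The other agents help to learn a localized score, and the target calibrates that score on its own data. Coverage is therefore safe whatever the other agents contribute.

The benefit is less well understood. The analysis in [14] gives an improvement over the local method, called GLCP there, provided that a density ratio is estimated well enough. Its experiments show gains that grow with the number of agents. This leaves three questions. What is the best that any valid federated method could do? How many agents are needed to get there? Can one get there without assuming similarity and without risking negative transfer?

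**Problem formulation.** There are $K$ independent agents, and each is a target. Agent $k$ has i.i.d. pairs $Z_{k,i}=(X_{k,i},Y_{k,i})$, $i\le n+1$, from a distribution $P_k$ on $[0,1]^d\times[0,1]$. It observes

$$O_k=(Z_{k,1},\dots,Z_{k,n},X_{k,n+1})$$

and reports a prediction set for $Y_{k,n+1}$ at level $1-\alpha\in(0,1)$. Its guarantee must hold for every value of the other agents' data. Subject to this, we minimize the average Lebesgue measure of the sets. We compare with an oracle that knows the population of distributions $P_1,\dots,P_K$, is not told which one belongs to the agent it serves, and must give the same guarantee.

**Contributions.**

- We determine the minimax excess size jointly in $n$ and $K$, for marginal and localized validity (Theorem 2.7). With fewer than $\exp(cn^{D/(2\beta+D)})$ agents, where $D=d+1$, no method improves on the worst-case rate of an agent working alone. For fixed $n$ and growing $K$, the rate is that of identical agents.
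- We give a one-round procedure that attains this rate. It satisfies a bound on negative transfer for every dataset (Theorem 2.4). Without any smoothness, it reaches the oracle for every population as $K\to\infty$ (Theorem 2.5).
- We prove the upper bound in $K$ for every convex coverage requirement. This includes finite-sample test-conditional coverage for every agent and every covariate value over the Hölder class (Theorem 2.6).
- The main tool is an entropy theorem. All mixtures of $n$-fold products of Hölder densities have, together, the entropy order $\varepsilon^{-D/\beta}$ of a single Hölder ball (Theorem 2.3).

**Related work.** Federated conformal methods provide coverage for a mixture of agents [12], or correct for heterogeneity by weighting or localization [16, 20, 10]. Auxiliary tasks are used in [7], with coverage averaged over tasks. Min, Peng and Zou [13] give general upper bounds on conditional miscoverage. Yang and Kuchibhotla [23] select among conformal sets by size within one population.

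The closest work combines a prior with frequentist coverage. Hoff [9] identified the optimal conformal predictor for a *known* prior, which is our oracle. See [18] for a recent account of conformal optimality through hypothesis testing. Bersson and Hoff [2] estimate the parameters of a normal working model from other groups, and [25] studies a robust empirical Bayes version. For confidence intervals, Yu and Hoff [24] prove asymptotic optimality under a homoscedastic normal hierarchy. We know of no earlier result that attains this oracle for unrestricted populations, or that gives the minimax rate for doing so.

Our formulation is the compound decision problem of Robbins [17]. Entropy bounds for mixtures are a standard route to compound regret [8]. Leaving out the target's own data follows [24]. Our weights combine multi-scale exponential weights [3] with the idea of protecting one default expert [6].

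The entropy proof uses Maurey's sampling argument [15], a separation of leading coordinates familiar from the theory of convex hulls [4], and $\ell^p$ summability of polynomial coefficients as in [5]. The lower bound uses standard hypercube constructions [19].

## 2 Methodology

A *rule* is a measurable function $\varphi(z_1,\dots,z_n;z_{n+1})\in[0,1]$ that is symmetric in its first $n$ arguments. It defines the set

$$\widehat C=\{y:U\le\varphi(Z_1,\dots,Z_n;(X_{n+1},y))\},$$

where $U$ is an independent uniform variable. The size of this set, averaged over $U$, is $|\varphi|(O)=\int_0^1\varphi\,dy$. Symmetry loses nothing, since averaging over orderings preserves coverage and expected size. For $z=(z_1,\dots,z_{n+1})$, write $\varphi_i(z)=\varphi(z_{-i};z_i)$.

### 2.1 Valid rules and the population oracle

Fix a measurable, permutation-equivariant way of partitioning the $n+1$ indices into *cells*, using only the covariates. Every cell must contain at least two indices. The connected components of the nearest-neighbour graph are one example, and a single cell is another. Let $\Phi_{\rm loc}$ be the set of rules satisfying

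$$\sum_{i\in G}\varphi_i(z)\ge(1-\alpha)|G|\qquad\text{for every }z\text{ and every cell }G. \tag{1}$$

Conformal calibration within cells [21] produces such rules. By exchangeability, (1) gives coverage at least $1-\alpha$ conditionally on the unordered covariates in the test cell. With a single cell, (1) is equivalent to marginal validity under all exchangeable laws. To see necessity, take a random permutation of a fixed $z$.

More generally, let $\Phi$ be any nonempty convex set of rules. A federated predictor is **$\Phi$-valid** if, for each $k$ and each value of $(O_l)_{l\ne k}$, agent $k$ applies a rule $\widehat\varphi_k\in\Phi$.

A *population* $\Pi$ is a probability measure on distributions. Let $m_\Pi$ be the law of one agent's observation $O$ when its distribution is drawn from $\Pi$. We use the same symbol for its density when one exists. Define

$$R(\varphi,\Pi)=\int|\varphi|\,dm_\Pi,\qquad R^*_\Phi(\Pi)=\inf_{\varphi\in\Phi}R(\varphi,\Pi).$$

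For fixed $P_1,\dots,P_K$ with empirical measure $\Pi_K$, the **compound regret** is

$$\frac1K\sum_{k=1}^K\mathbb E|\widehat\varphi_k|(O_k)-R^*_\Phi(\Pi_K). \tag{2}$$

When the $P_k$ are i.i.d. from $\Pi$, the **population regret** is the expected average size minus $R^*_\Phi(\Pi)$. For a method that treats agents symmetrically, this is also the excess expected size of any single target.

**Lemma 2.1.**

1. *The population regret of a $\Phi$-valid predictor is nonnegative. It is at most the expectation of its compound regret.*
2. *For every rule, $|R(\varphi,\Pi)-R(\varphi,\Pi')|\le\|m_\Pi-m_{\Pi'}\|_1$.*
3. *Suppose that $m_\Pi$ has a density. An optimal rule in $\Phi_{\rm loc}$ accepts, in each cell $G$, the $(1-\alpha)|G|$ indices with the smallest scores $m_\Pi(z_{-i},x_i)$. Fractional weights are used at the boundary, and ties are shared equally.*

**Remark 2.2.** Part 1 shows that no valid method beats the oracle, even with unlimited source data. Part 3 is the optimality theorem of [9], written for cells. The oracle depends on $\Pi$ only through the law of what each agent observes. It can therefore be learned with fixed $n$, although no individual $P_k$ can be estimated consistently.

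### 2.2 Compound personalized federated conformal prediction

The procedure takes a baseline $\varphi^0\in\Phi$ and a tolerance $\delta\in(0,1]$. It also takes a *library* $\varphi^1,\varphi^2,\ldots\in\Phi$ with weights $w_j>0$ satisfying $\sum_jw_j\le1$. Put

$$L_j=\log\frac{eK}{\delta w_j},\qquad\lambda_j=\frac12\sqrt{L_j/K},\qquad\pi_j=\delta w_j\lambda_j.$$

Only the finite set $\mathcal J=\{j\ge1:L_j\le K\}$ is used. For $t\in\mathbb R^{\mathcal J}$, define

$$\mu(t)=\max\Big\{\mu\le0:\sum_{j\in\mathcal J}\pi_je^{\lambda_j(\mu-t_j)}\le1\Big\},\qquad p_j(t)=\pi_je^{\lambda_j(\mu(t)-t_j)}, \tag{3}$$

and let $p_0(t)=1-\sum_{j\in\mathcal J}p_j(t)$. **Compound PFCP** has three steps.

Step 1. Agent $k$ computes $\Delta_{k,j}=|\varphi^j|(O_k)-|\varphi^0|(O_k)$ for $j\in\mathcal J$.

Step 2. The server returns $t_j=4\lambda_jK+\sum_{k}\Delta_{k,j}$.

Step 3. Agent $k$ removes its own contribution and applies

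$$\widehat\varphi_k=\sum_{j\in\mathcal J\cup\{0\}}p_j(t-\Delta_k)\,\varphi^j.$$

Set sizes can be computed without the test responses, so no labelled data are held out. The server needs only sums over agents.

### 2.3 Building the library

By Lemma 2.1(2), it suffices to include one nearly optimal rule for each point of a net of the laws $m_\Pi$. We bound the size of this net under a condition on each agent separately.

**Assumption 1.** Each $P_k$ has a density in $\mathcal F=\mathcal F(\beta,B)$, where $\beta>0$ and $B\ge2$. This class consists of the densities $f\ge1/B$ on $[0,1]^D$ with Hölder norm at most $B$. That is, all derivatives of order at most $\ell=\lceil\beta\rceil-1$ are bounded by $B$, and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $B$.

Throughout, put

$$q=\frac\beta D,\qquad\gamma=\frac{\beta}{2\beta+D}=\frac q{2q+1},\qquad J=n^{D/(2\beta+D)}=n^{1/(2q+1)}.$$

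Positive constants $c,C$ may change from line to line. They depend only on $(\alpha,\beta,B,d)$.

**Theorem 2.3** (Entropy of exchangeable mixtures)**.** *For all $n\ge1$ and $\varepsilon\in(0,1]$, the set*

$$\mathcal M_n=\Big\{\int f^{\otimes n}\,d\Pi(f):\Pi\text{ a probability measure on }\mathcal F\Big\}$$

*has an $\varepsilon$-net in $L^1$ of log-cardinality at most $e^{CJ}\varepsilon^{-D/\beta}$.*

These densities have $nD$ variables, and the mixing measure is unrestricted. Ordinary smoothness would give the entropy exponent $nD/\beta$. The usual tensor-product truncation loses powers of $\log(1/\varepsilon)$ that grow with $n$. Theorem 2.3 has neither loss.

For $\Pi$ on $\mathcal F$, the density $m_\Pi$ is a marginal of a member of $\mathcal M_{n+1}$. For each $i\ge1$, we can therefore choose $M_i$ populations whose laws $m_\Pi$ form a $2^{-i}$-net, with $\log M_i\le e^{CJ}2^{i/q}$. For each of them, choose a rule in $\Phi$ whose risk is within $2^{-i}$ of $R^*_\Phi(\Pi)$, and give it weight $2^{-i}/M_i$. We call the result the *net library*. For $\Phi_{\rm loc}$, Lemma 2.1(3) gives its rules explicitly.

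### 2.4 Theoretical Analysis

The first theorem needs no distributional assumption. Let $S_j=\sum_k|\varphi^j|(O_k)$ be the total size when all agents use rule $j$.

**Theorem 2.4** (Validity and control of negative transfer)**.** *Compound PFCP is $\Phi$-valid. On every dataset,*

$$\sum_{k=1}^K|\widehat\varphi_k|(O_k)\le\delta+\min\Big\{S_0,\ \inf_{j\ge1}\big(S_j+4\sqrt{KL_j}\big)\Big\}. \tag{4}$$

With a single cell, $\varphi^0$ can be GLCP averaged over its sample splits. The whole federation then loses at most $\delta$ relative to that baseline.

**Theorem 2.5** (Optimality for every population)**.** *Fix $n$ and $\delta$, and let $\Phi=\Phi_{\rm loc}$. There is a library for which the population regret of compound PFCP tends to zero as $K\to\infty$, for every population $\Pi$. No densities or smoothness are required.*

**Theorem 2.6** (Rate for any convex requirement)**.** *Let $\Phi$ be any nonempty convex set of rules. Under Assumption 1, compound PFCP with the net library, any baseline and $\delta=1/n$ has compound regret at most*

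$$e^{CJ}K^{-\gamma}.$$

*The constant does not depend on $\Phi$.*

In particular, let $\Phi_{\rm cond}$ consist of the rules in $\Phi_{\rm loc}$ that also satisfy

$$\mathbb P_f\big(Y_{n+1}\in\widehat C\mid X_{n+1}=x\big)\ge1-\alpha\qquad\text{for all }f\in\mathcal F\text{ and all }x. \tag{5}$$

This set is nonempty and convex. Compound PFCP then gives every agent the distribution-free guarantee (1) and the test-conditional guarantee (5), for all $n$ and $K$. Its average size is within $e^{CJ}K^{-\gamma}$ of the oracle subject to both requirements. Some restriction on $f$ in (5) is needed for informative sets [11].

We now state the main result. Let $\mathcal R_{\rm comp}(n,K)$ and $\mathcal R_{\rm pop}(n,K)$ be the minimax compound and population regrets. The infimum is over all $\Phi_{\rm loc}$-valid federated predictors, with unrestricted communication. The supremum is over all $P_1,\dots,P_K$ with densities in $\mathcal F$, or over all populations on $\mathcal F$, respectively.

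**Theorem 2.7** (Minimax value of collaboration)**.** *For all $n,K\ge1$ and every partition rule of Section 2.1,*

$$c\,\big\{n(1+Ke^{-cJ})\big\}^{-\gamma}\le\mathcal R_{\rm pop}(n,K)\le\mathcal R_{\rm comp}(n,K)\le C\,\big\{n(1+Ke^{-CJ})\big\}^{-\gamma}.$$

*Compound PFCP attains the upper bound with the net library, $\delta=1/n$ and a local density-based baseline. The lower bound $c(nK)^{-\gamma}$ holds even if all agents are known to have the same distribution.*

**Remark 2.8.** For $K\le e^{cJ}$, the minimax regret has order $n^{-\gamma}$, which each agent can attain alone. Once $\log K$ exceeds a large multiple of $J$, the regret is polynomially small in $K$. The transition therefore occurs at $\log K\asymp J$. For fixed $n$, the regret has exact order $K^{-\gamma}$, whether the agents are identical or unrelated.

The exponential threshold concerns the most diverse populations. A population with few groups needs only polynomially many agents, and the groups need not be known.

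**Proposition 2.9.** *For every nonempty convex $\Phi$, there is a library with the following property. Suppose that Assumption 1 holds. Suppose also that there are densities $g_1,\dots,g_A$ such that each agent's density $f_k$ satisfies $\min_a\chi^2(f_k\|g_a)\le1/n$. Then compound PFCP with $\delta=1/n$ has compound regret at most*

$$C\,(An^{1/q}/K)^{q/(4q+1)}.$$

*The library does not depend on $A$ or on the $g_a$.*

The three libraries can be merged by dividing their weights by three. A single $\Phi_{\rm loc}$-valid predictor then satisfies all the upper bounds above.

## 3 Conclusion

Under an exact guarantee for each agent, the optimal predictor is determined by the law of one agent's observed data. A federation can learn this predictor without any assumption linking its members, at an arbitrarily small cost relative to a local baseline. For smooth densities, the effective sample size in the worst case is $n(1+K/A_n)$, with $\log A_n\asymp n^{D/(2\beta+D)}$.

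# A Technical Appendices and Supplementary Material

## A.1 Standard tools

**Maurey's argument [15].** Let a random element of a Hilbert space have norm at most $M$. Then its mean is within $M/\sqrt r$ of an average of $r$ of its values. Indeed, the average of $r$ independent copies has mean squared error at most $M^2/r$.

**Piecewise polynomial basis [1].** Let $V_l$ be the space of functions that are polynomials of degree at most $\ell$ on each dyadic cube of side $2^{-l}$. The space $V_{l+1}\ominus V_l$ has an orthonormal basis with a fixed number of functions supported on each such cube. These functions are orthogonal to polynomials of degree at most $\ell$. By Taylor's theorem, their inner products with $f\in\mathcal F$ are at most $C2^{-l(\beta+D/2)}$ in absolute value. Listing them level by level, after a basis of $V_0$, gives an orthonormal basis $(\psi_j)$ of $L^2([0,1]^D)$ with

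$$|\langle f,\psi_j\rangle|\le Cj^{-q-1/2}\qquad(f\in\mathcal F). \tag{6}$$

**Varshamov–Gilbert bound [19, Lemma 2.9].** For $M\ge8$, there are at least $2^{M/8}$ vectors in $\{-1,1\}^M$ with pairwise Hamming distance at least $M/8$.

We also use that the centres of a cover can be moved into the covered set by doubling the radius.

## A.2 Proofs

### A.2.1 Proof of Lemma 2.1

In the population model, $O_k$ is independent of the other agents' data. Conditionally on those data, agent $k$ uses a fixed rule in $\Phi$, so its expected size is at least $R^*_\Phi(\Pi)$. Moreover,

$$\mathbb ER^*_\Phi(\Pi_K)\le\inf_{\varphi\in\Phi}\mathbb ER(\varphi,\Pi_K)=R^*_\Phi(\Pi).$$

This proves part 1. Part 2 follows from $0\le|\varphi|\le1$.

For part 3, relabelling the variables gives

$$R(\varphi,\Pi)=\frac1{n+1}\int\sum_{i=1}^{n+1}\varphi_i(z)\,m_\Pi(z_{-i},x_i)\,dz.$$

The stated rule minimizes the integrand at each $z$, subject to (1). ∎

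### A.2.2 Proof of Theorem 2.3

**Part 1. Localizing the densities.** Partition $\mathcal F$ according to the integers $\lfloor\sqrt n\langle f,\psi_j\rangle\rfloor$ for $j\le J$. Since $\sqrt n=J^{q+1/2}$, (6) bounds the number of parts by

$$\prod_{j\le J}C(J/j)^{q+1/2}\le e^{CJ}.$$

Here we used $J^{\lfloor J\rfloor}/\lfloor J\rfloor!\le e^J$.

Fix one part and a member $f_0$ of it. For $f$ in this part, put $\theta_j(f)=\sqrt{nB}\,\langle f-f_0,\psi_j\rangle$. Then

$$|\theta_j(f)|\le b_j:=C\min\{1,(J/j)^{q+1/2}\}. \tag{7}$$

**Part 2. Reduction to moments.** Let $\kappa$ range over the finitely supported sequences of nonnegative integers. Define

$$E(\theta)=\big(\theta^\kappa/\sqrt{\kappa!}\big)_\kappa,\qquad\text{so that}\qquad\langle E(\theta),E(\theta')\rangle=e^{\langle\theta,\theta'\rangle}.$$

Let $\nu$ be a finite signed measure on the chosen part. Write $g=f-f_0$, so that $\int g=0$. Cauchy–Schwarz and $1/f_0\le B$ give

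$$\begin{aligned}
\Big\|\int f^{\otimes n}d\nu\Big\|_1^2
&\le\iint\Big(1+\int\frac{gg'}{f_0}\Big)^n d\nu(f)\,d\nu(f')\\
&=\sum_{r=0}^n\binom nr\int\frac{\big(\int g^{\otimes r}d\nu\big)^2}{f_0^{\otimes r}}\\
&\le\sum_{r\ge0}\frac{(nB)^r}{r!}\Big\|\int g^{\otimes r}d\nu\Big\|_2^2
=\Big\|\int E(\theta(f))\,d\nu\Big\|_{\ell^2}^2.
\end{aligned}\tag{8}$$

Let $\mathcal C$ be the set of all means of $E(\theta)$ under probability measures on $\prod_j[-b_j,b_j]$. We apply (8) to differences of mixing measures. It then suffices to cover $\mathcal C$ in $\ell^2$.

**Part 3. A summable envelope.** Choose $p$ and $q'$ with

$$\frac1{q+1/2}<p<\min\Big(2,\frac1q\Big),\qquad q<q'<\frac1p.$$

Put $\omega_\kappa=(2b)^\kappa/\sqrt{\kappa!}$, which bounds coordinate $\kappa$ on $\mathcal C$. The $b_j$ are bounded, and $\sum_jb_j^p\le CJ$ by (7). Hence

$$\sum_\kappa\omega_\kappa^p=\prod_j\sum_{r\ge0}\frac{(2b_j)^{pr}}{(r!)^{p/2}}\le\exp\Big(C\sum_jb_j^p\Big)\le e^{CJ}.$$

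The $s$-th largest $\omega_\kappa$ is therefore at most $e^{CJ}s^{-1/p}$. Since $p<2$, we have $\|\omega\|_2\le e^{CJ}$. After the $r$ largest entries are deleted, the norm is at most $e^{CJ}r^{1/2-1/p}$.

The coordinate $\kappa=0$ is constant on $\mathcal C$. For $H=1,2,4,\dots$, let *block $H$* consist of the $\kappa\ne0$ whose last nonzero position $j$ lies in $[H,2H)$. Write $\kappa=\kappa'+e_j$, where $e_j$ is the $j$-th unit sequence. Then

$$\omega_\kappa\le2b_j\omega_{\kappa'},\qquad\sum_{H\le j<2H}b_j^2\le CJ^{2q+1}H^{-2q}.$$

For an integer $r\ge1$, call $\kappa$ a *head* coordinate if $\omega_{\kappa'}$ is among the $r$ largest entries of $\omega$, with ties broken in a fixed way. The remaining coordinates of the block form its *tail*. The head has at most $rH$ coordinates. For some $\Lambda=e^{CJ}$,

$$\|\omega\|_{\text{block }H}\le\Lambda H^{-q},\qquad\|\omega\|_{\text{tail}}\le\Lambda H^{-q}r^{1/2-1/p}. \tag{9}$$

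**Part 4. Covering one block.** Fix $\tau\ge1$ and take $r=\lceil\tau^p\rceil$. The head of any point of $\mathcal C$ lies in a Euclidean ball of radius $\Lambda H^{-q}$ and dimension at most $rH$. This ball has a cover of radius $\Lambda H^{-q}/\tau$ with at most $(3\tau)^{rH}$ points.

For the tail, apply Maurey's argument and (9). The tail of any point of $\mathcal C$ is within

$$\Lambda H^{-q}r^{-1/p}\le\Lambda H^{-q}/\tau$$

of an average of the tails of $r$ vectors $E(\theta)$.

These tails depend only on $\theta_j$ for $j<2H$. Round each such coordinate towards zero to a multiple of $b_j/\tau$. This leaves at most $3\tau$ choices per coordinate. It changes $\theta^\kappa$ by at most $|\kappa|b^\kappa/\tau\le(2b)^\kappa/\tau$, where $|\kappa|=\sum_j\kappa_j$. By (9), the added error is at most $\Lambda H^{-q}/\tau$. There are at most $(3\tau)^{2Hr}$ rounded averages.

The projection of $\mathcal C$ on block $H$ thus has a cover with

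$$\text{radius }\ 3\Lambda H^{-q}/\tau\qquad\text{and log-cardinality at most }\ 6H\tau^p\log(3\tau). \tag{10}$$

**Part 5. Summing the blocks.** Let $H_*=(\Lambda/\varepsilon)^{1/q}$. Replace all blocks with $H>H_*$ by zero. By (9), the total error is at most $C\varepsilon$.

For $H\le H_*$, use (10) with $\tau=(H_*/H)^{q'}$. The radii are $3\varepsilon(H/H_*)^{q'-q}$, and their sum is at most $C\varepsilon$. Since $pq'<1$, the log-cardinalities sum over dyadic $H$ to at most

$$6H_*\sum_{H\le H_*}(H/H_*)^{1-pq'}\log\{3(H_*/H)^{q'}\}\le CH_*.$$

After rescaling $\varepsilon$, (8) gives an $\varepsilon$-net of log-cardinality at most $e^{CJ}\varepsilon^{-1/q}$ for the mixtures supported on one part.

A general member of $\mathcal M_n$ is a convex combination of one mixture from each of at most $e^{CJ}$ parts. Approximate each mixture separately, and approximate the weights within $\varepsilon$ in $\ell^1$. The weights add at most $e^{CJ}\log(3/\varepsilon)$ to the log-cardinality. The total is still at most $e^{CJ}\varepsilon^{-1/q}$, and a last rescaling of $\varepsilon$ finishes the proof. ∎

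### A.2.3 Proof of Theorem 2.4

The vector $t-\Delta_k$ does not depend on $O_k$. Convexity of $\Phi$ therefore gives validity.

If $\|t-t'\|_\infty\le1$, then $\mu(t)-1$ is feasible in the definition of $\mu(t')$, and conversely. Hence $|\mu(t)-\mu(t')|\le1$. Since $|\Delta_{k,j}|\le1$ and $2\lambda_j\le1$,

$$|p_j(t-\Delta_k)-p_j(t)|\le(e^{2\lambda_j}-1)p_j(t)\le4\lambda_jp_j(t)\qquad(j\in\mathcal J).$$

Write $p_j=p_j(t)$ and $\mu=\mu(t)$. With all sums over $j\in\mathcal J$,

$$\begin{aligned}
\sum_k|\widehat\varphi_k|(O_k)-S_0
&=\sum_k\sum_jp_j(t-\Delta_k)\Delta_{k,j}\le\sum_jp_jt_j\\
&=\mu\sum_jp_j+\sum_j\frac{p_j}{\lambda_j}\log\frac{\pi_j}{p_j}
\le\mu+\sum_j\frac{\pi_j}{\lambda_j}\le\mu+\delta.
\end{aligned}$$

We used $p\log(\pi/p)\le\pi$, and the fact that either $\mu=0$ or $\sum_jp_j=1$. Since $\mu\le0$, this proves the comparison with $S_0$.

For $j\in\mathcal J$, the inequality $p_j\le1$ gives $\mu\le t_j+\lambda_j^{-1}\log(1/\pi_j)$. Also $1/\lambda_j\le2\sqrt K\le eK$, so $\log(1/\pi_j)\le L_j$. Therefore

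$$\mu\le S_j-S_0+4\lambda_jK+L_j/\lambda_j=S_j-S_0+4\sqrt{KL_j}.$$

For $j\ge1$ outside $\mathcal J$, the comparison follows from $S_0\le K<\sqrt{KL_j}$. ∎

### A.2.4 Proof of Theorem 2.5

Consider the countably many polynomials $u(z_1,\dots,z_n;z_{n+1})$ that have rational coefficients and are symmetric in their first $n$ arguments. For each $z$, project the vector $(u(z_{-i};z_i))_i$ in Euclidean norm onto the subset of $[0,1]^{n+1}$ defined by (1). The projection commutes with relabelling, so it defines a rule $\varphi^u\in\Phi_{\rm loc}$. Enumerate these rules and give the $j$-th one weight $2^{-j}$.

Fix $\Pi$ and $\varphi\in\Phi_{\rm loc}$. Let $\nu$ be the product of $m_\Pi$ and Lebesgue measure in $y_{n+1}$. Let $\bar\nu$ be its average over all permutations of the $n+1$ points. Polynomials are dense in $L^1(\bar\nu)$, and averaging over the first $n$ arguments does not increase their distance to $\varphi$.

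The projection is nonexpansive and fixes $(\varphi_i(z))_i$. Hence

$$\|\varphi^u-\varphi\|_{L^1(\bar\nu)}\le(n+1)\|u-\varphi\|_{L^1(\bar\nu)}.$$

Since $\nu\le(n+1)!\,\bar\nu$ and $R(\varphi,\Pi)=\int\varphi\,d\nu$, we obtain $\inf_jR(\varphi^j,\Pi)=R^*_{\Phi_{\rm loc}}(\Pi)$.

For each fixed $j$, (4) bounds the expected average size by $R(\varphi^j,\Pi)+o(1)$ as $K\to\infty$. Take the infimum over $j$ and use Lemma 2.1(1). ∎

### A.2.5 Proof of Theorem 2.6

At level $i$ of the net library, choose the net point closest to $m_{\Pi_K}$. By Lemma 2.1(2), its rule $\varphi^j$ satisfies

$$\mathbb ES_j/K=R(\varphi^j,\Pi_K)\le R^*_\Phi(\Pi_K)+3\cdot2^{-i}.$$

By (4), the compound regret is at most

$$\frac1{nK}+3\cdot2^{-i}+4\Big\{\frac{\log(enK)+i+e^{CJ}2^{i/q}}K\Big\}^{1/2}.$$

Choose $i\ge1$ with $2^{-i}\asymp K^{-\gamma}$. Since $\gamma/q=1-2\gamma>0$ and $n\le e^{CJ}$, this is at most $e^{CJ}K^{-\gamma}$. ∎

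### A.2.6 Proof of Theorem 2.7

The middle inequality follows from Lemma 2.1(1). Both outer bounds use the following identity. For $f\in\mathcal F$, let $v(x,y)=f_X(x)/f(x,y)$, where $f_X$ is the covariate density. If $Z_1,\dots,Z_{n+1}$ are i.i.d. from $f$, then

$$\mathbb E|\varphi|(O)=\mathbb E\{\varphi_{n+1}(Z)v(Z_{n+1})\}=\frac1{n+1}\mathbb E\sum_i\varphi_i(Z)v(Z_i). \tag{11}$$

**Part 1. Upper bound.** Choose $l\ge0$ with $2^{lD}\asymp J$. Let $\widehat f$ be the projection density estimator on $V_l$ computed from all $n+1$ points, and let $\widehat f_X=\int\widehat f\,dy$. Truncate both to $[1/B,B]$, and let $\widehat v$ be the ratio $\widehat f_X/\widehat f$ of the truncated values. Let $\varphi^0$ minimize $\sum_i\varphi_i\widehat v(z_i)$ subject to (1), with ties shared equally. For every $\varphi\in\Phi_{\rm loc}$,

$$\sum_i(\varphi_i^0-\varphi_i)v(z_i)\le\sum_i|\widehat v(z_i)-v(z_i)|. \tag{12}$$

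The projection kernel is bounded by $CJ$ and vanishes unless its arguments share a cube. Condition on $Z_i$. At any point, $\widehat f$ then has bias at most $C(J^{-q}+J/n)$ and variance at most $CJ/n$. Its mean absolute error is thus at most $Cn^{-\gamma}$. Integration over $y$ gives the same bound for $\widehat f_X$. After truncation, $\mathbb E|\widehat v(Z_i)-v(Z_i)|\le Cn^{-\gamma}$.

By (11) and (12), $\varphi^0$ is within $Cn^{-\gamma}$ of every valid rule under each $f\in\mathcal F$. Averaging over agents shows that its compound regret is at most $Cn^{-\gamma}$. With this baseline, Theorems 2.4 and 2.6 bound the regret of compound PFCP by

$$\min\{Cn^{-\gamma},\,e^{CJ}K^{-\gamma}\}.$$

Since $n\le e^{CJ}$, this gives the stated upper bound.

**Part 2. A random population for the lower bound.** We construct $A$ groups. A coarse feature of each density lets the oracle recognize the group from one agent's data. A fine feature determines how to shorten the set, and the federation has too few observations to learn it.

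Fix a nonzero smooth function $\zeta$ supported in $(0,1)^D$, with $|\zeta|\le1$ and $\int\zeta(x,y)\,dy=0$ for all $x$. For a dyadic cube $Q$, let $\zeta_Q$ be $\zeta$ translated and dilated to $Q$, with unchanged height. There is a constant $a_0\in(0,1]$ such that $a_0h^\beta\sum_Q\pm\zeta_Q$ has Hölder norm at most $1/4$, for every set of cubes of a common dyadic side $h$.

Let $\eta\le1/2$ be a small dyadic constant, to be fixed in Part 6.

*Coarse features.* Take a dyadic $h_0\asymp n^{-1/(2\beta+D)}$. For large $n$, the strip $\{y\le\eta\}$ consists of $\eta h_0^{-D}\asymp\eta J$ cubes of side $h_0$. Apply the Varshamov–Gilbert bound to their signs. For a small enough $c_1=c_1(\eta)>0$, we obtain $A=\lceil e^{c_1J}\rceil$ functions $u_a=a_0h_0^\beta\sum_Q\pm\zeta_Q$, supported in the strip, with

$$\|u_a-u_{a'}\|_2^2\ge c\eta h_0^{2\beta}\qquad(a\ne a').$$

*Fine features.* Let $h\le1/2$ be the largest dyadic number satisfying

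$$\varepsilon:=a_0h^\beta\le\eta,\qquad n(1+K/A)h^{2\beta+D}\le\eta^2. \tag{13}$$

Put $g_a=\sum_Q\sigma_{a,Q}\zeta_Q$, where the sum is over the cubes of side $h$ in $\{y\ge1/2\}$. The signs $\sigma_{a,Q}$ are independent and uniform. Define

$$f_a=1+u_a+\varepsilon g_a,$$

and let $\Pi_\sigma$ be uniform on $f_1,\dots,f_A$. Each $f_a$ belongs to $\mathcal F$, is at least $1/2$, has uniform covariates and gives probability $\eta$ to the strip.

*Recognizing the group.* Let $\widehat a(z)$ be the smallest maximizer of $\prod_{i\le n+1}\{1+u_a(z_i)\}$. Under $f_a$, the mean of $\{(1+u_{a'})/(1+u_a)\}^{1/2}$ is the Hellinger affinity of $1+u_a$ and $1+u_{a'}$. For $a'\neq a$, this affinity is at most $1-c\eta h_0^{2\beta}$. Markov's inequality, a union bound and $nh_0^{2\beta}\asymp J$ give

$$\mathbb P_{f_a}(\widehat a\ne a)\le Ae^{-c\eta J}\le\eta, \tag{14}$$

provided that $c_1$ is small and $n\ge n_0(\eta)$. For $n<n_0(\eta)$, take $A=1$ and $u_1=0$ instead, so that no error occurs. In both cases $A\ge c(\eta)e^{c_1J}$.

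**Part 3. An oracle competitor.** Draw $\sigma$, and then draw the agents independently from $\Pi_\sigma$. Consider any valid federated predictor and any one agent. Let $a$ be that agent's group, and let $\varphi$ be its rule, which depends on the other agents' data. Scaling $\varphi$ down within each cell does not increase its size, so we may assume equality in (1).

For a cell $G$, let $G'=\{i\in G:y_i>\eta\}$. If $G'$ is nonempty, let $\bar\varphi$ be the average of $\varphi_i$ over $G'$, and define

$$\varphi_i'=\bar\varphi+\tfrac12\min(\bar\varphi,1-\bar\varphi)\Big\{g_{\widehat a}(z_i)-\frac1{|G'|}\sum_{j\in G'}g_{\widehat a}(z_j)\Big\}\qquad(i\in G'). \tag{15}$$

For all other indices, put $\varphi_i'=\varphi_i$. These values lie in $[0,1]$ and preserve the cell sums. Thus $\varphi'\in\Phi_{\rm loc}$ for fixed $\sigma$ and fixed data of the other agents. Given $\sigma$, those data are independent of this agent's data. Hence the expected size of $\varphi'$ given $\sigma$ is at least $R^*_{\Phi_{\rm loc}}(\Pi_\sigma)$.

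The differences $\varphi_i-\varphi_i'$ sum to zero and vanish in the strip. Outside the strip, $|1/f_a-1+\varepsilon g_a|\le2\varepsilon^2$. By (11), the agent's regret, averaged over $\sigma$, is at least

$$\varepsilon(T'-T)-2\varepsilon^2, \tag{16}$$

where

$$T=\mathbb E\{\varphi_{n+1}g_a(Z_{n+1})\},\qquad T'=\mathbb E\{\varphi'_{n+1}g_a(Z_{n+1})\}.$$

**Part 4. The federation cannot learn the fine signs.** On the support of $g_a$, we have $|f_a-1|\le\varepsilon$. Therefore

$$T\le\varepsilon+\mathbb E\int\varphi(Z_1,\dots,Z_n;z)\,g_a(z)\,dz.$$

Let $\mathcal G$ be generated by all group labels, the other agents' observations and $Z_1,\dots,Z_n$. The function $\varphi(Z_1,\dots,Z_n;\cdot)$ is $\mathcal G$-measurable. Since $\sum_Q\|\zeta_Q\|_1\le1$,

$$T\le\varepsilon+\max_Q\mathbb E\big|\mathbb E(\sigma_{a,Q}\mid\mathcal G)\big|.$$

Revealing all the other signs can only increase the last expectation. Given those signs and the labels, it becomes the total variation distance between the laws of the data under $\sigma_{a,Q}=1$ and $\sigma_{a,Q}=-1$.

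Let $K_a$ be the number of agents in group $a$. The test covariates are uniform and carry no information. The Kullback–Leibler divergence between the two laws is therefore at most $8nK_a\varepsilon^2h^D$. Also $\mathbb EK_a\le1+K/A$. Pinsker's inequality, Jensen's inequality and (13) give

$$T\le\varepsilon+2\{n(1+K/A)\varepsilon^2h^D\}^{1/2}\le3\eta. \tag{17}$$

**Part 5. The oracle can use the fine signs.** Let $\varphi''$ be given by (15) with $a$ in place of $\widehat a$, and define $T''$ accordingly. By (14), $T'\ge T''-\eta$.

Write $\xi_i=g_a(Z_i)$ and $\rho=\min(\alpha,1-\alpha)$. Fix a cell $G$, and put $s=|G\setminus G'|$. Let $V$ and $V'$ be the sums of squared deviations of the $\xi_i$ from their averages over $G$ and $G'$, respectively.

Suppose that $G'$ is nonempty. We have $|\xi_i|\le1$, and $\xi_i=0$ on $G\setminus G'$. Together with equality in (1), this gives

$$|G'|\,|\bar\varphi-(1-\alpha)|\le s,\qquad V-s\le V'\le|G'|.$$

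It follows that

$$\sum_{i\in G}\varphi_i''\xi_i=\bar\varphi\sum_{i\in G}\xi_i+\tfrac12\min(\bar\varphi,1-\bar\varphi)V'\ge(1-\alpha)\sum_{i\in G}\xi_i+\frac\rho2V-2s. \tag{18}$$

The final bound also holds when $G'$ is empty, since all the $\xi_i$ in the cell are then zero.

Condition on $\sigma$, $a$ and the covariates. The cells are now fixed, and the $\xi_i$ are independent. Since $|G|\ge2$, the conditional mean of $V$ is at least half the sum of their conditional variances. Because $f_a\ge1/2$ and $\int g_a(x,y)\,dy=0$, the conditional variance of $\xi_i$ is at least $\frac12\int g_a(X_i,y)^2\,dy$.

Finally, $\|g_a\|_2^2=\|\zeta\|_2^2/2$ and $\mathbb E\xi_i=\varepsilon\|\zeta\|_2^2/2\ge0$. The expected sum of $s$ over the cells is $(n+1)\eta$. Sum (18) over the cells, take expectations and divide by $n+1$. This gives

$$T'\ge\rho\|\zeta\|_2^2/16-3\eta. \tag{19}$$

**Part 6. Conclusion.** By (13), (16), (17) and (19), every agent's regret, averaged over $\sigma$, is at least

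$$\varepsilon\big(\rho\|\zeta\|_2^2/16-8\eta\big).$$

Fix $\eta\le\rho\|\zeta\|_2^2/256$. Some $\Pi_\sigma$ then has population regret at least $c\varepsilon$. The choice (13) gives

$$\varepsilon\ge c\{n(1+K/A)\}^{-\gamma}\ge c\{n(1+Ke^{-c_1J})\}^{-\gamma}.$$

This is the lower bound. Taking $A=1$ and $u_1=0$ for every $n$ proves the statement about identical agents. ∎

### A.2.7 Proof of Proposition 2.9

For $\varepsilon=2^{-i}$ with $i\ge1$, take an $\varepsilon/(n+1)$-net $\mathcal N_i$ of $\mathcal F$ in $L^1$. Theorem 2.3, applied to $\mathcal M_1=\mathcal F$, gives $\log|\mathcal N_i|\le C(n/\varepsilon)^{1/q}$. For each $r\ge1$ and each $r$-tuple from $\mathcal N_i$, include a rule that is $\varepsilon$-optimal for the empirical population of that tuple. Give it weight $2^{-r-i}|\mathcal N_i|^{-r}$.

As in [22], use the reference mixture $W=A^{-1}\sum_ag_a^{\otimes(n+1)}$. For each agent,

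$$\int\big(f_k^{\otimes(n+1)}\big)^2/W\le A(1+1/n)^{n+1}\le4A.$$

The norm of $L^2(1/W)$ dominates the $L^1$ norm. By Maurey's argument, $K^{-1}\sum_kf_k^{\otimes(n+1)}$ is within $\varepsilon$ in $L^1$ of an average of $r=\lceil4A/\varepsilon^2\rceil$ of its terms. Replacing each density by a point of $\mathcal N_i$ adds at most $\varepsilon$.

By Lemma 2.1(2), the library contains a rule with risk at most $R^*_\Phi(\Pi_K)+5\varepsilon$. Its weight satisfies $\log(1/w_j)\le CAn^{1/q}\varepsilon^{-2-1/q}$. By (4), the regret is at most

$$5\varepsilon+C\Big\{\frac{An^{1/q}\varepsilon^{-2-1/q}+\log(enK)}K\Big\}^{1/2}.$$

If $An^{1/q}\le K$, choose $\varepsilon\asymp(An^{1/q}/K)^{q/(4q+1)}$. Otherwise the claim follows because regret is at most one. ∎

## A.3 Limitations

The results are information-theoretic. The libraries can be exponentially large, and we claim neither efficient computation nor a formal privacy guarantee. Theorem 2.4 controls the total size, so an individual agent may receive a larger set than under its baseline.

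The two constants multiplying $J$ in Theorem 2.7 are not shown to be equal. Its lower bound uses nearly flat conditional densities, and faster rates may be possible under a margin condition. For the test-conditional class $\Phi_{\rm cond}$, we prove the upper bound of Theorem 2.6 but no matching lower bound.
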